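# Walsh functions, Sobol' points, and elliptic curves: the least scrambled variance in four cases where $(0,m,s)$-nets do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiart and Wong computed the covariance of two points of a scrambled $(0,m,s)$-net in base $b$ for functions with geometrically decaying Walsh coefficients. Their formula is defined in every dimension, although for $m\ge2$ the nets exist only if $s\le b+1$. We ask what the best scrambled set of $b^m$ points achieves when $s>b+1$. For functions whose Walsh decay is geometric up to bounded factors and asymptotically exact, we show that as $m\to\infty$ the least variance exceeds the predicted one by a factor that grows at least exponentially with $s$. For $(b,s)=(2,4),(2,5),(3,7),(4,9)$ we determine this factor exactly. The optimum over all point sets is attained by Sobol' points in the first case and by nets from elliptic curves in the others. For the same functions we find the optimal constant for infinite sequences in base 2 and dimensions 3 and 4, along sample sizes $2^m$. We also obtain the best asymptotic constant for the dyadic diaphony in dimensions 4 and 5.

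## 1. Introduction

### 1.1 History of the Problem

Randomized quasi-Monte Carlo methods estimate $\int_{[0,1)^s}f$ by averaging $f$ over a point set whose base $b$ digits have been scrambled [12]. The best understood point sets are the $(0,m,s)$-nets, which place exactly one of their $n=b^m$ points in each elementary interval of volume $1/n$. Owen [13, 14] determined their variance. Building on [8, 21], Wiart and Wong [22] studied the covariance between two distinct points of such a net. For Walsh coefficients whose squares decay geometrically with ratio $x$, they reduced it to an explicit polynomial $Q_s(b,m,x)$.

For $m\ge2$ these nets exist only if $s\le b+1$ [10, Corollary 4.21], so in base 2 they stop at dimension 3. Wiart and Wong point out that their analysis of $Q_s$ does not use this restriction, and they plot $Q_s(3,3,x)$ up to $s=16$. This suggests a question.

*When $s>b+1$, how close can an actual point set come to the variance predicted by $Q_s$?*

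Nonexistence does not settle this. Elementary intervals of volume $1/n$ come in about $m^{s-1}/(s-1)!$ shapes, and a point set that failed on a vanishing proportion of the shapes could still match the prediction asymptotically. The quality parameter $t$ records whether some shape fails, but not how many do.

The closest earlier work concerns the dyadic diaphony [7], whose square is a particular scrambled variance. It was computed for digital $(0,m,s)$-nets with $s\le3$ in [5] and for digital $(0,s)$-sequences with $s\le2$ in [15]. Its optimal order of magnitude is known in every dimension [2, 5]. To our knowledge, the optimal constant was not known in any dimension $s>b+1$.

We work with the class of functions in Definition 6. It contains the functions of [22] with $x>0$. In base 2 it also contains every smooth real function whose mixed first-order partial derivatives have no zeros. With a suitable normalization of the variance, the constant predicted by $Q_s$ is
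$$\kappa=\frac{(b-1)x}{(1-x)(1-bx)}.$$
For $s\ge b+2$ we prove that, as $m\to\infty$, no sets of $b^m$ points have a constant below $\kappa+\delta_{b,s}$, where
$$\delta_{b,s}=\frac{2(b-1)(s-b-1)}{s(s-1)}.$$
Our main result, Theorem 14, shows that this is the exact optimum in four cases. The optimal point sets do not depend on $x$ or on the function.

| $(b,s)$ | optimal constant | attained by |
|---|---|---|
| $(2,4)$ | $\kappa+1/6$ | three Sobol' coordinates together with $i/n$ |
| $(2,5)$ | $\kappa+1/5$ | nets from $Y^2+Y=X^3+X$ over $\mathbb F_2$ |
| $(3,7)$ | $\kappa+2/7$ | nets from $Y^2=X^3-X+1$ over $\mathbb F_3$ |
| $(4,9)$ | $\kappa+1/3$ | nets from $Y^2+Y=X^3$ over $\mathbb F_4$ |

Theorem 15 treats infinite sequences in base 2, judged by the upper limit along $n=2^m$. The Sobol' sequence is optimal among all sequences in dimension 3, and an elliptic sequence is optimal in dimension 4. Theorem 11 shows that for fixed $b$ and $x$ the best constant grows at least exponentially with $s$, and no faster when $b$ is a prime power.

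All of these statements concern equally weighted point sets under Owen's scrambling in base $b$. Other randomizations can achieve better rates for very smooth functions [4].

### 1.2 The Use of Pair Counting

Our lower bounds count the pairs of points inside one elementary interval that should contain $b^2$ points. For balanced arrays, this count is the classical bound for supersaturated designs based on the integrality of coincidence numbers; see Xu and Wu [23]. It is also in the spirit of the linear programming bounds for nets [9]. We need a version without any balance assumption, because the competing point sets are arbitrary. The exponential bound uses the rank argument of Welch [20].

The point sets themselves are known. They are those of Sobol' [17] and the genus one case of the constructions from algebraic curves of Niederreiter and Xing [11] and of Rosenbloom and Tsfasman [16]. Linear point sets that miss the $(0,m,s)$ property by one step were studied as near-MDS codes by Barg and Purkayastha [1]. What is new here is that certain of these sets fail on asymptotically the least possible proportion of shapes, and therefore minimize the variance among all point sets, digital or not.

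Section 3 proves the counting inequalities, Section 4 converts them into variance bounds, and Section 5 shows that the bounds are attained.

## 2. Preliminaries

Throughout, $b\ge2$ is an integer and $\mathbb N$ includes 0. The *level* of $\mathbf k\in\mathbb N^s$ is $|\mathbf k|=k_1+\dots+k_s$, and $r$ denotes its number of non-zero coordinates. The unit vectors are $\mathbf e_j$, and inequalities between vectors are coordinate-wise. Asymptotic statements are for fixed $b$, $s$ and $f$.

### 2.1 Scrambled Point Sets

A point set $P_n=\{\mathbf V_1,\dots,\mathbf V_n\}$ may contain repeated points. Each coordinate comes with a base $b$ expansion, from which interval membership and Walsh function values are read. An *elementary $\mathbf k$-interval* is a box $\prod_j[a_jb^{-k_j},(a_j+1)b^{-k_j})$ with integers $0\le a_j<b^{k_j}$. A *$(t,m,s)$-net* is a set of $b^m$ points with exactly $b^t$ points in each elementary interval of level $m-t$.

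Let $\mathbf U_1,\dots,\mathbf U_n$ be the nested uniform scramble [12] of $P_n$, and put $\hat I_n(f)=\frac1n\sum_if(\mathbf U_i)$. If $\mathbf U_I,\mathbf U_J$ are two randomly chosen points with $I\ne J$, then
$$\operatorname{Var}(\hat I_n(f))=\operatorname{Var}(\hat I_{MC,n}(f))+\frac{n-1}{n}\operatorname{Cov}(f(\mathbf U_I),f(\mathbf U_J)),\tag{1}$$
where $\hat I_{MC,n}$ is the Monte Carlo estimator.

### 2.2 Walsh Functions

For $l=\sum_{i\ge0}\lambda_ib^i$ and $y=\sum_{i\ge1}\xi_ib^{-i}$, let $\operatorname{wal}_l(y)=\omega^{\lambda_0\xi_1+\lambda_1\xi_2+\cdots}$ with $\omega=e^{2\pi\mathrm i/b}$. The products $\operatorname{wal}_{\mathbf l}$, $\mathbf l\in\mathbb N^s$, form an orthonormal basis of $L^2([0,1)^s)$. They satisfy $\operatorname{wal}_{\mathbf l}\overline{\operatorname{wal}_{\mathbf l'}}=\operatorname{wal}_{\mathbf l\ominus\mathbf l'}$, where $\ominus$ is digit-wise subtraction modulo $b$. As in [22], put
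$$L_{\mathbf k}=\{\mathbf l:\lfloor b^{k_j-1}\rfloor\le l_j<b^{k_j}\text{ for all }j\},\qquad\sigma_{\mathbf k}^2(f)=\sum_{\mathbf l\in L_{\mathbf k}}|\hat f(\mathbf l)|^2,$$
so that $\#L_{\mathbf k}=(1-1/b)^rb^{|\mathbf k|}$. Owen's variance formula ([13]; see [6, Chapter 13] for the Walsh version) states that for every point set and every $f\in L^2$,
$$n\operatorname{Var}(\hat I_n(f))=\sum_{\mathbf k\ne\mathbf 0}G_{\mathbf k}\,\sigma^2_{\mathbf k}(f),\qquad G_{\mathbf k}=\frac1{n\,\#L_{\mathbf k}}\sum_{\mathbf l\in L_{\mathbf k}}\Big|\sum_{i=1}^n\operatorname{wal}_{\mathbf l}(\mathbf V_i)\Big|^2.\tag{2}$$

### 2.3 Counting Numbers

Let $\nu(B)$ be the number of points of $P_n$ in $B$. Let $M(\mathbf k)$ be the number of ordered pairs $i\ne i'$ such that $\mathbf V_i$ and $\mathbf V_{i'}$ lie in the same elementary $\mathbf k$-interval.

**Definition 1.** Put $\mu_{\mathbf k}=nb^{-|\mathbf k|}$. The *imbalance* of $P_n$ at $\mathbf k$ is
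$$v(\mathbf k)=\frac1n\sum_B(\nu(B)-\mu_{\mathbf k})^2,$$
where $B$ runs over the elementary $\mathbf k$-intervals.

**Lemma 2.** *Write $\mu=\mu_{\mathbf k}$, and let $\{\mu\}$ be its fractional part.*

1. $v(\mathbf k)=M(\mathbf k)/n+1-\mu$.
2. $b^{|\mathbf k|}v(\mathbf k)=\sum_{\mathbf 0\ne\mathbf h\le\mathbf k}\#L_{\mathbf h}\,G_{\mathbf h}$. *In particular, $v(\mathbf k+\mathbf e_j)\ge v(\mathbf k)/b$.*
3. $v(\mathbf k)\ge\{\mu\}(1-\{\mu\})/\mu$.
4. *For a $(t,m,s)$-net, $v(\mathbf k)=0$ if $|\mathbf k|\le m-t$, and $v(\mathbf k)\le b^t-\mu$ otherwise.*

*Proof.* Part 1 follows from $\sum_B\nu(B)^2=M(\mathbf k)+n$.

The Walsh functions indexed by $\bigcup_{\mathbf h\le\mathbf k}L_{\mathbf h}$ are an orthonormal basis for the functions that are constant on elementary $\mathbf k$-intervals. By Parseval's identity, the sum of $|\sum_i\operatorname{wal}_{\mathbf l}(\mathbf V_i)|^2$ over these indices is $b^{|\mathbf k|}\sum_B\nu(B)^2$. Removing the term $\mathbf l=\mathbf 0$, which equals $n^2$, gives part 2.

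For a uniformly chosen $B$, the integer $\nu(B)$ has mean $\mu$ and variance $\mu v(\mathbf k)$. Any integer-valued variable with mean $\mu$ has variance at least $\{\mu\}(1-\{\mu\})$, which gives part 3.

In a $(t,m,s)$-net, an interval of level at most $m-t$ contains exactly $\mu$ points, and every other elementary interval contains at most $b^t$. In the latter case $M(\mathbf k)\le n(b^t-1)$, and part 4 follows from part 1. ∎

## 3. Unavoidable Failures of Equidistribution

We begin with a quantitative form of the restriction $s\le b+1$.

**Proposition 3.** *Let $s\ge b$, let $P_n$ be any set of $n=\theta b^m$ points, and let $|\mathbf k|=m-2$. Then*
$$\sum_{i<j}v(\mathbf k+\mathbf e_i+\mathbf e_j)\ \ge\ \frac{(s-1)(s-2)}2-\theta\Big(b^2-sb+\binom s2\Big).$$
*For $\theta=1$ the right side equals $(b-1)(s-b-1)=\binom s2\delta_{b,s}$.*

*Proof.* Take a pair of points in the same elementary $\mathbf k$-interval, and let $w$ be the number of coordinates $j$ in which they also share digit $k_j+1$. The pair contributes
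$$1-w+\binom w2=\frac{(w-1)(w-2)}2\ge0$$
to $M(\mathbf k)-\sum_jM(\mathbf k+\mathbf e_j)+\sum_{i<j}M(\mathbf k+\mathbf e_i+\mathbf e_j)$. This expression is therefore non-negative. By Lemma 2(1),
$$v(\mathbf k)-\sum_jv(\mathbf k+\mathbf e_j)+\sum_{i<j}v(\mathbf k+\mathbf e_i+\mathbf e_j)\ge\frac{(s-1)(s-2)}2-\theta\Big(b^2-sb+\binom s2\Big).$$
Finally, $\sum_jv(\mathbf k+\mathbf e_j)\ge(s/b)v(\mathbf k)\ge v(\mathbf k)$ by Lemma 2(2). ∎

For nested point sets, membership in the smaller set acts like one more coordinate.

**Proposition 4.** *Let $b=2$, $s\in\{3,4\}$ and $n=2^m$. Let $P'$ consist of $n/2$ of the points of $P_n$, and let $v'$ be its imbalance. If $|\mathbf k|=m-2$, then*
$$\sum_{i<j}v(\mathbf k+\mathbf e_i+\mathbf e_j)+\frac{s-1}2\sum_iv(\mathbf k+\mathbf e_i)+\sum_iv'(\mathbf k+\mathbf e_i)\ge s-2.$$

*Proof.* Let $\nu'$ count the points of $P'$, and fix an elementary $\mathbf k$-interval $B$. Each coordinate cuts $B$ into two halves, and each pair of coordinates cuts it into four quarters. Let $Z_2$ be the sum of $(\nu-1)^2$ over all these quarters. Let $Z_1$ and $Z'$ be the sums of $(\nu-2)^2$ and $(\nu'-1)^2$ over all these halves. The left side of the claim is $1/n$ times the sum of
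$$Z=Z_2+\tfrac{s-1}2Z_1+2Z'$$
over the $n/4$ intervals $B$. It suffices to show that $Z\ge4(s-2)$. For $s\in\{3,4\}$, each of the following cases gives this.

- If $\nu(B)\ne4$, then $Z_2\ge\binom s2$ and $Z_1\ge s$, so $Z\ge s(s-1)$.
- If $\nu(B)=4$ and some coordinate $i$ splits the four points unevenly, then $Z_1\ge2$. For each $j\ne i$, both halves in direction $i$ contain a quarter whose count is not 1. Thus $Z_2\ge2(s-1)$ and $Z\ge3(s-1)$.
- If $\nu'(B)\ne2$, then $Z'\ge s$, so $Z\ge2s$.
- Otherwise the $s$ coordinates and membership in $P'$ give $s+1$ splittings of four points into two pairs. Only three different splittings exist, so at least $s-2$ pairs of splittings coincide. A coincidence between two coordinates contributes 4 to $Z_2$. A coincidence between a coordinate and $P'$ contributes 4 to $2Z'$. ∎

The last inequality is designed for large $s$.

**Proposition 5.** *Let $n=b^m$ and $0\le d\le s$, and let $j$ be an integer with $2b^j\le\binom sd(b-1)^d$. There is a random vector $\mathbf u\in\{0,1\}^s$ with $|\mathbf u|\le2d$, whose law depends only on $b,s,d$, such that for every point set $P_n$ and every $\mathbf k$ of level $m-j$,*
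$$\mathbb E\Big[\Big(\frac b{b-1}\Big)^{|\mathbf u|}v(\mathbf k+\mathbf u)\Big]\ge\frac12.$$

*Proof.* Let $W$ be the set of $\mathbf l$ such that $l_i<b^{k_i+1}$ for all $i$ and $l_i\ge b^{k_i}$ for exactly $d$ indices $i$. Then $\#W=b^{m-j}\binom sd(b-1)^d\ge2n$.

The matrix $(\hat I_n(\operatorname{wal}_{\mathbf l\ominus\mathbf l'}))_{\mathbf l,\mathbf l'\in W}$ is the Gram matrix of $\#W$ unit vectors in $\mathbb C^n$. It has trace $\#W$ and rank at most $n$, so the squared moduli of its entries sum to at least $(\#W)^2/n$. The off-diagonal entries therefore contribute at least $(\#W)^2/(2n)$.

Put $G(\mathbf l)=G_{\mathbf h}$ for $\mathbf l\in L_{\mathbf h}$ with $\mathbf h\ne\mathbf 0$, and put $G(\mathbf 0)=0$. Averaging over the scramble and using (2), we get
$$\mathbb E\,G(\mathbf l\ominus\mathbf l')\ge\tfrac12$$
for independent uniform $\mathbf l,\mathbf l'\in W$.

Call the coefficient of $b^{k_i}$ in $l_i$ its top digit, and let $\mathbf u$ mark the coordinates in which the top digits of $\mathbf l$ and $\mathbf l'$ differ. Given the top digits, the lower digits of $\mathbf l\ominus\mathbf l'$ are uniform. Moreover, $G$ does not depend on which non-zero value a top digit takes. Hence the conditional mean of $G(\mathbf l\ominus\mathbf l')$ is the mean of $G$ over $b^{|\mathbf k|}(b-1)^{|\mathbf u|}$ indices, all lying in $\bigcup_{\mathbf h\le\mathbf k+\mathbf u}L_{\mathbf h}$. By Lemma 2(2), the sum of $G$ over this union is $b^{|\mathbf k|+|\mathbf u|}v(\mathbf k+\mathbf u)$. Since $G\ge0$, the claim follows. ∎

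## 4. Decay Condition on Walsh Coefficients

**Definition 6.** Let $0<x<1/b$ and $\alpha>0$. For $f\in L^2([0,1)^s)$ and $\mathbf k\ne\mathbf 0$, put
$$\rho_{\mathbf k}=\frac{\sigma_{\mathbf k}^2(f)}{\#L_{\mathbf k}\,x^{|\mathbf k|}}.$$
We write $f\in\mathcal W(x,\alpha)$ if the $\rho_{\mathbf k}$ lie between two positive constants and $\rho_{\mathbf k}\to\alpha$ as $\min_jk_j\to\infty$. We say that $f$ has *exact decay* if $\rho_{\mathbf k}=\alpha$ for all $\mathbf k\ne\mathbf 0$.

Exact decay is the hypothesis of the main theorem of [22]. Functions with $\sigma^2_{\mathbf k}(f)=a^r(bx)^{|\mathbf k|}$ and $a>0$ also satisfy Definition 6. The next lemma supplies ordinary integrands such as $\exp(y_1+\dots+y_s)$. Its proof is Owen's calculation [14] in base 2.

**Lemma 7.** *Let $b=2$. Suppose that $f\in C^s([0,1]^s)$ is real and that none of the derivatives $\partial^uf=(\prod_{j\in u}\partial_j)f$, $\emptyset\ne u\subseteq\{1,\dots,s\}$, has a zero. Then $f\in\mathcal W(1/8,\ 2^{-s}\|\partial_1\cdots\partial_sf\|_2^2)$.*

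*Proof.* Let $\mathbf k\neq\mathbf 0$ have support $u$. The span of the Walsh functions indexed by $L_{\mathbf k}$ has an orthonormal basis of $\#L_{\mathbf k}$ Haar functions $H$, whose supports partition the cube. The primitive of a normalized one-dimensional Haar function on an interval of length $2^{1-k}$ is a hat function whose area has square $8^{-k}/2$.

Integration by parts and the mean value theorem give $\langle f,H\rangle^2=2^{-r}8^{-|\mathbf k|}(\partial^uf(\xi_H))^2$ for some $\xi_H$ in the closed support of $H$. So $2^r\rho_{\mathbf k}$ is the mean of the numbers $(\partial^uf(\xi_H))^2$. This mean is bounded above and below by positive constants, and it is a convergent Riemann sum as $\min_jk_j\to\infty$. ∎

The polynomial of Wiart and Wong can be written as
$$Q_s(b,m,x)=-(1-x)^s\sum_{\mathbf k\in\mathbb N^s}x^{|\mathbf k|}\big(b^{\min(|\mathbf k|,m)}-1\big).\tag{3}$$
To see this, use the identity $I_{1-z}(s,m)=(1-z)^s\sum_{l<m}\binom{l+s-1}{s-1}z^l$ for the normalized beta function. It turns the right side of (3) into
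$$1-b^mI_x(m,s)-\Big(\frac{1-x}{1-bx}\Big)^sI_{1-bx}(s,m).$$
Replacing $s$ by $s+1$ inside the two beta functions changes the last two terms by the opposite amounts $\mp\binom{m+s-1}{s}(bx)^m(1-x)^s$, and gives the expression in [22].

**Proposition 8.** *If $f$ has exact decay, then every point set satisfies*
$$n\operatorname{Var}(\hat I_n(f))=\alpha(1-x)^s\sum_{\mathbf k}(bx)^{|\mathbf k|}v(\mathbf k).\tag{4}$$
*If $n=b^m$ with $m\ge1$, then*
$$\frac{n-1}\alpha\operatorname{Cov}(f(\mathbf U_I),f(\mathbf U_J))=Q_s(b,m,x)+(1-x)^s\sum_{\mathbf k}(bx)^{|\mathbf k|}\big(v(\mathbf k)-\max(1-\mu_{\mathbf k},0)\big).\tag{5}$$
*Every term of the last sum is non-negative, and all of them vanish exactly when $P_n$ is a $(0,m,s)$-net.*

*Proof.* Insert $x^{|\mathbf h|}=(1-x)^s\sum_{\mathbf k\ge\mathbf h}x^{|\mathbf k|}$ into (2) and apply Lemma 2(2). This gives (4). The same calculation with all $G_{\mathbf h}=1$ gives
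$$n\operatorname{Var}(\hat I_{MC,n}(f))=\alpha(1-x)^s\sum_{\mathbf k}x^{|\mathbf k|}(b^{|\mathbf k|}-1).$$
Subtracting and using (1) and (3) yields (5). The last bracket in (5) equals $v(\mathbf k)$ for $|\mathbf k|\le m$ and $M(\mathbf k)/n$ for $|\mathbf k|\ge m$, which proves the final claim. ∎

Thus $Q_s$ is a lower bound in every dimension. To measure the distance from it, define $\beta>0$ by $bx=b^{-\beta}$. For $f\in\mathcal W(x,\alpha)$, put
$$\Lambda(n)=\frac{\alpha(1-x)^s}{(s-1)!}\,\frac{(\log_bn)^{s-1}}{n^{1+\beta}},\qquad C(P_n)=\frac{\operatorname{Var}(\hat I_n(f))}{\Lambda(n)},\qquad C_n^*=\inf_{P_n}C(P_n).$$
The value predicted by $Q_s$ arises from setting $v(\mathbf k)=\max(1-\mu_{\mathbf k},0)$ in (4). After normalization it tends to
$$\sum_{j\ge1}(bx)^j(1-b^{-j})=\kappa.$$

Without exact decay, we must discard the vectors $\mathbf k$ that have a small coordinate. Given $K$, let $T_l$ be the set of $\mathbf k$ of level $l$ with all $k_j\ge K$, and let $\bar v_l$ be the mean of $v$ over $T_l$. We have $\#T_l\sim l^{s-1}/(s-1)!$ and $T_l+\mathbf u\subseteq T_{l+|\mathbf u|}$. So for fixed $\mathbf u\in\mathbb N^s$, uniformly over point sets,
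$$\frac1{\#T_l}\sum_{\mathbf k\in T_l}v(\mathbf k+\mathbf u)\le(1+o(1))\,\bar v_{l+|\mathbf u|}\qquad(l\to\infty).\tag{6}$$

**Lemma 9.** *Let $f\in\mathcal W(x,\alpha)$ and $0<\varepsilon<1$. There is a $K$ with the following property. For each $J$ and all sufficiently large $m$, every set of $n=\theta b^m$ points with $1/b\le\theta\le b$ satisfies*
$$C(P_n)\ge(1-\varepsilon)\,\theta^\beta\sum_{j=-J}^J(bx)^j\,\bar v_{m+j}.$$

*Proof.* Put $\alpha'=(1-\varepsilon/2)\alpha$. Choose $K_0\ge1$ so that $\rho_{\mathbf h}\ge\alpha'$ whenever $\min_jh_j\ge K_0$. Then choose $K\ge K_0$ so that $\alpha'x^{K-K_0}\le\inf_{\mathbf h}\rho_{\mathbf h}$. Whether or not $\min_jh_j\ge K_0$, we have
$$\rho_{\mathbf h}x^{|\mathbf h|}\ge\alpha'\prod_jx^{\max(h_j,K)}=\alpha'(1-x)^s\sum_{\mathbf k\ge\mathbf h,\ \min_jk_j\ge K}x^{|\mathbf k|}.$$
By (2) and Lemma 2(2),
$$n\operatorname{Var}(\hat I_n(f))\ge\alpha'(1-x)^s\sum_{l\ge sK}(bx)^l\,\#T_l\,\bar v_l.$$
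Keep the terms with $|l-m|\le J$ and divide by $n\Lambda(n)$. The claim follows because $n^{-\beta}=\theta^{-\beta}(bx)^m$ and $\#T_l\sim(\log_bn)^{s-1}/(s-1)!$ for these $l$. ∎

**Lemma 10.** *Let $f\in\mathcal W(x,\alpha)$, and for each large $m$ let $P_{b^m}$ be a $(t,m,s)$-net, with $t$ fixed.*

1. $\limsup_mC(P_{b^m})\le\kappa x^{-t}$.
2. *Suppose that $t=1$, that $M(\mathbf k)=0$ for $|\mathbf k|>m$, and that the mean of $v$ over all vectors of level $m$ tends to $\delta$. Then $C(P_{b^m})\to\kappa+\delta$.*

*Proof.* By Lemma 2, $\#L_{\mathbf k}G_{\mathbf k}\le b^{|\mathbf k|+t}$, and $G_{\mathbf k}=0$ for $0<|\mathbf k|\le m-t$. So replacing every $\rho_{\mathbf k}$ by $\alpha$ changes (2) by at most
$$b^t\sum_{|\mathbf k|>m-t}|\rho_{\mathbf k}-\alpha|(bx)^{|\mathbf k|}.$$
The mean of $|\rho_{\mathbf k}-\alpha|$ over level $l$ tends to 0, so this change is $o(m^{s-1}(bx)^m)$. Let $\hat v_l\le b^t$ be the mean of $v$ over all of level $l$. Then (4) and dominated convergence give
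$$C(P_{b^m})=\sum_{j>-t}(bx)^j\hat v_{m+j}+o(1).$$
Part 1 follows from $\hat v_{m+j}\le b^t-b^{-j}$. In part 2, Lemma 2(1) gives $\hat v_{m+j}=1-b^{-j}$ for $j\ge1$. ∎

As a first application, we show that the prediction $\kappa$, which does not depend on $s$, is exponentially far from the truth in high dimensions.

**Theorem 11.** *Let $f\in\mathcal W(x,\alpha)$ and put $\eta=(b-1)((b-1)x)^{2/\beta}$. Then*
$$\liminf_{m\to\infty}C^*_{b^m}\ge\frac12\left(\frac{(1+\eta)^s}{2b(s+1)}\right)^{\beta}.$$
*If $b$ is a prime power, then also $\limsup_mC^*_{b^m}\le\kappa x^{-c_bs}$, where $c_b$ depends only on $b$.*

*Proof.* Choose $d$ with $\binom sd\eta^d\ge(1+\eta)^s/(s+1)$. Let $j$ be the integer with $2b^j\le\binom sd(b-1)^d<2b^{j+1}$. Fix $\varepsilon$ and take $K$ from Lemma 9.

Average Proposition 5 over $T_{m-j}$ and use (6). For every point set there is then an $i\in\{0,\dots,2d\}$ with $\bar v_{m-j+i}\ge(\frac12-o(1))(1-1/b)^i$. The corresponding single term in Lemma 9 gives
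$$C(P_{b^m})\ge(1-\varepsilon)\big(\tfrac12-o(1)\big)((b-1)x)^{2d}\,b^{j\beta}\ge(1-\varepsilon)\big(\tfrac12-o(1)\big)\Big(\frac1{2b}\binom sd\eta^d\Big)^\beta.$$
Letting $\varepsilon\to0$ proves the lower bound.

For prime powers $b$, Niederreiter and Xing [11] construct $(t,m,s)$-nets for all $s$ and all $m\ge t$, with $t\le c_bs$ independent of $m$. Lemma 10(1) gives the upper bound. ∎

## 5. Employing Sobol' Points and Elliptic Curves

The first three coordinates of the Sobol' sequence come from the polynomials $X$, $X+1$ and $X^2+X+1$ over $\mathbb F_2$. We use only the following property, due to Tezuka [19] (see also [18, Section 2.3]).

**(S)** *If $\mathbf k\in\mathbb N^3$ and $k_3$ is even, then each block of $2^{|\mathbf k|}$ consecutive points, starting at an index divisible by $2^{|\mathbf k|}$, has exactly one point in each elementary $\mathbf k$-interval.*

**Proposition 12.** *Take the points with indices $0\le i<2^m$ of a sequence in base 2 satisfying (S), and give point $i$ the extra coordinate $i/2^m$. These four-dimensional sets satisfy the hypotheses of Lemma 10(2) with $\delta=1/6$. So do the original three-dimensional sets.*

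*Proof.* Number the extra coordinate 0. Fixing its first $k_0$ digits selects a block of $2^{m-k_0}$ points. So (S) implies:

**(S′)** *If $\mathbf k\in\mathbb N^4$ has level $m$ and $k_3$ is even, then each elementary $\mathbf k$-interval contains exactly one point.*

Every vector of level $m-1$ lies below a vector as in (S′), so the set is a $(1,m,4)$-net. Every vector of level $m+1$ lies above one, except for $(0,0,0,m+1)$ with $m$ odd. That case is covered by applying (S) to the first $2^{m+1}$ points. Hence $M(\mathbf k)=0$ for $|\mathbf k|>m$.

On level $m$ we have $v=M/n\in[0,1]$, and $v=0$ when $k_3$ is even. For odd $k_3$ we prove two identities.

First let $|\mathbf k|=m-1$ with $k_3$ odd. An elementary $(\mathbf k-\mathbf e_3)$-interval contains four points, and each of the coordinates $0,1,2$ splits them into two pairs. By (S′) the three splittings are different. So any two of the four points are kept together by exactly one of them. Applying this to the two points of each elementary $\mathbf k$-interval gives
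$$v(\mathbf k+\mathbf e_0)+v(\mathbf k+\mathbf e_1)+v(\mathbf k+\mathbf e_2)=1.\tag{7}$$

Next let $|\mathbf k|=m-2$ with $k_3$ odd, and consider the four points of an elementary $\mathbf k$-interval. By (S′), the splittings given by the coordinates $0,1,2$ all differ from the one given by coordinate 3. They are not all equal, because $M(\mathbf k+\mathbf e_0+\mathbf e_1+\mathbf e_2)=0$. So exactly two of them coincide. This accounts for four ordered pairs in each of the $n/4$ intervals, and therefore
$$v(\mathbf k+\mathbf e_0+\mathbf e_1)+v(\mathbf k+\mathbf e_0+\mathbf e_2)+v(\mathbf k+\mathbf e_1+\mathbf e_2)=1.\tag{8}$$

Add (7) at $\mathbf k+\mathbf e_1$ and at $\mathbf k+\mathbf e_2$, and subtract (8). The result is
$$v(\mathbf k+2\mathbf e_1)+v(\mathbf k+\mathbf e_1+\mathbf e_2)+v(\mathbf k+2\mathbf e_2)=1.$$
So on each line of level $m$ with $k_0$ fixed and $k_3$ fixed and odd, any three consecutive values of $v$ sum to 1. The sum of $v$ over such a line is one third of its length, up to $O(1)$. Asymptotically half of the vectors have odd $k_3$. Thus the mean of $v$ tends to $1/6$, both over all of level $m$ and over the vectors with $k_0=0$. The latter describe the three-dimensional sets. ∎

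Now let $b$ be a prime power, and identify the digits with $\mathbb F_b$. Let $E$ be an elliptic curve over $\mathbb F_b$ with $N$ rational points and neutral element $O$. Choose distinct rational points $R_1,\dots,R_s$ with local parameters $z_1,\dots,z_s$. Choose also any rational point $R$, and let $D$ be the divisor $(m-1)(O)+(R)$, where $m\ge1$.

We use the Riemann–Roch theorem in genus one [3, Chapters II and III]. The space $\mathcal L(A)$ of a divisor $A$ has dimension $\deg A$ if $\deg A>0$, and dimension 0 if $\deg A<0$. If $\deg A=0$, its dimension is 1 when the points of $A$, counted with multiplicity, sum to $O$ in the group of the curve, and is 0 otherwise.

Let $d_j$ be the coefficient of $R_j$ in $D$. To each of the $b^m$ functions $g\in\mathcal L(D)$ we assign the point whose $j$th coordinate has the digits $c_{j,0},c_{j,1},\dots$, where
$$z_j^{d_j}g=c_{j,0}+c_{j,1}z_j+c_{j,2}z_j^2+\cdots.$$

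**Proposition 13.** *If $N/2<s\le N$, these point sets satisfy the hypotheses of Lemma 10(2) with $\delta=(b-1)/N$. Moreover, for each $m$ there is a choice of $R$ for which the mean of $v$ over level $m$ is at most $(b-1)/N$.*

*Proof.* Two functions give points in the same elementary $\mathbf k$-interval exactly when their difference lies in $\mathcal L(D-\sum_jk_j(R_j))$. If $\ell$ is the dimension of this space, then $M(\mathbf k)=n(b^\ell-1)$ and $v(\mathbf k)=b^\ell-b^{m-|\mathbf k|}$. Hence $v=0$ below level $m$ and $M=0$ above it. On level $m$,
$$v(\mathbf k)=\begin{cases}b-1&\text{if }k_1R_1+\dots+k_sR_s=R\text{ in }E(\mathbb F_b),\\0&\text{otherwise.}\end{cases}$$
Averaging over $R$ proves the last claim.

The elements $R_j-R_1$ generate $E(\mathbb F_b)$, because there are more than $N/2$ of them. So the integer solutions of $\sum_jk_j=m$ and $\sum_jk_jR_j=R$ form a translate of a fixed sublattice of index $N$ in $\{\mathbf k\in\mathbb Z^s:\sum_jk_j=0\}$. They therefore make up a proportion $1/N+O(1/m)$ of level $m$. ∎

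Since $\delta_{b,2b+1}=(b-1)/(2b+1)$, these nets match Proposition 3 when $s=N=2b+1$. On each of the curves
$$Y^2+Y=X^3+X\ \text{ over }\mathbb F_2,\qquad Y^2=X^3-X+1\ \text{ over }\mathbb F_3,\qquad Y^2+Y=X^3\ \text{ over }\mathbb F_4,\tag{9}$$
every $X\in\mathbb F_b$ gives two values of $Y$. With the point at infinity, this makes $N=2b+1$. Hasse's bound $N\le b+1+2\sqrt b$ rules out such curves for $b\ge5$.

We can now prove the main result.

**Theorem 14.** *Let $s\ge b+2$ and $f\in\mathcal W(x,\alpha)$.*

1. $\displaystyle\liminf_{m\to\infty}C^*_{b^m}\ge\kappa+\delta_{b,s}$.
2. *If $(b,s)$ is one of $(2,4),(2,5),(3,7),(4,9)$, then $\displaystyle\lim_{m\to\infty}C^*_{b^m}=\kappa+\delta_{b,s}$. The limit is attained by the sets of Proposition 12 in the first case, and by the nets from the curves (9) in the others.*
3. *If $b=2$, $s\in\{4,5\}$ and $x\le1/4$, then $\displaystyle\liminf_{n\to\infty}C_n^*=\kappa+\delta_{2,s}$, where $n$ runs through all positive integers.*

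*Proof.* Consider any point sets with $n=\theta b^m$ points, where $m\to\infty$ and $\theta\to1$. Fix $\varepsilon$ and take $K$ from Lemma 9. Averaging Proposition 3 over $T_{m-2}$ and using (6) gives $\bar v_m\ge\delta_{b,s}-o(1)$. Lemma 2(1) gives $\bar v_{m+j}\ge1-\theta b^{-j}$ for $j\ge1$. Insert these bounds into Lemma 9, and then let $J\to\infty$ and $\varepsilon\to0$. We obtain
$$\liminf C(P_n)\ge\kappa+\delta_{b,s}.\tag{10}$$
This proves part 1. Part 2 follows from part 1, Lemma 10(2), and Propositions 12 and 13.

For part 3 it remains to prove the lower bound. Write $n=\theta2^m$ with $2/3\le\theta\le4/3$, and pass to a subsequence on which $\theta\to\theta_0$. If $\theta_0=1$, then (10) applies.

Otherwise there is a $u\in(1/2,1)$ that differs from $\theta_0$ by a power of 2. The function $\phi(\mu)=\mu^{\beta-1}\{\mu\}(1-\{\mu\})$ is continuous on $(0,\infty)$, so Lemmas 2(3) and 9 give
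$$\liminf C(P_n)\ge\sum_{j\in\mathbb Z}\phi(2^ju).$$
The terms with $j\le0$ sum to
$$\frac{u^\beta}{1-2x}-\frac{u^{\beta+1}}{1-x}.$$
As a function of $u>0$, this first increases and then decreases, and it equals $\kappa$ at both $u=1/2$ and $u=1$. So it is at least $\kappa$ for our $u$.

The number $2u$ is not an integer. If a number has distance $\tau<1/3$ from $\mathbb Z$, then its double has distance $2\tau$ or distance greater than $1/3$. So some $2^ju$ with $j\ge1$ has distance at least $1/3$ from $\mathbb Z$. Since $x\le1/4$ means $\beta\ge1$, this term is at least $2/9$, which exceeds $\delta_{2,s}$. ∎

**Theorem 15.** *Let $b=2$, $s\in\{3,4\}$ and $f\in\mathcal W(x,\alpha)$. If $P_{2^m}$ denotes the first $2^m$ points of any infinite sequence, then*
$$\limsup_{m\to\infty}C(P_{2^m})\ge\begin{cases}\kappa+1/6&\text{if }s=3,\\ \kappa+1/5&\text{if }s=4.\end{cases}$$
*For $s=3$, the Sobol' sequence attains this value as a limit. For $s=4$, a sequence from the first curve in (9) does.*

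*Proof.* Fix $\varepsilon$ and take $K$ from Lemma 9. Apply Proposition 4 with $P'=P_{2^{m-1}}$ and average over $T_{m-2}$. By (6),
$$\binom s2(\bar v_m+\bar v_{m-1})+s\,\bar v'_{m-1}\ge s-2-o(1).$$
Put $\kappa_J=\sum_{j=1}^J(2x)^j(1-2^{-j})$. Since $(2x)^{-1}>1$, Lemma 9 gives
$$C(P_{2^m})\ge(1-\varepsilon)(\kappa_J+\bar v_m+\bar v_{m-1}),\qquad C(P_{2^{m-1}})\ge(1-\varepsilon)(\kappa_J+\bar v'_{m-1}).$$
Combining these and letting $J\to\infty$ and $\varepsilon\to0$, we get
$$\liminf_m\Big(\binom s2C(P_{2^m})+s\,C(P_{2^{m-1}})\Big)\ge\binom{s+1}2\kappa+s-2.$$
Dividing by $\binom s2+s=\binom{s+1}2$ proves the lower bound.

For $s=3$, equality follows from Proposition 12 and Lemma 10(2). For $s=4$, let $R_1,\dots,R_4$ be the affine points of the first curve in (9), and take $R=O$. Then all $d_j=0$ and the spaces $\mathcal L(m(O))$ are nested. So the point sets are initial segments of one sequence, and Proposition 13 applies with $N=5$. ∎

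**Remark.** For the smooth functions of Lemma 7 we have $\kappa=4/21$. The least variance then exceeds the prediction by the factor $15/8$ in dimension 4 and by $41/20$ in dimension 5. In dimension 3 the prediction is attained by $(0,m,3)$-nets, so requiring the point sets to be nested costs exactly the factor $15/8$ in the upper limit.

We finish with two consequences. The dyadic diaphony [7] of $P_n$ is defined, with $b=2$, by
$$F(P_n)^2=\frac1{3^s-1}\sum_{\mathbf k\ne\mathbf 0}4^{r-|\mathbf k|}\sum_{\mathbf l\in L_{\mathbf k}}\Big|\frac1n\sum_i\operatorname{wal}_{\mathbf l}(\mathbf V_i)\Big|^2.$$

**Corollary 16.**
$$\liminf_{n\to\infty}\ \inf_{P_n}\frac{n^2F(P_n)^2}{(\log_2n)^{s-1}}=\begin{cases}9/64&\text{if }s=4,\\351/9680&\text{if }s=5.\end{cases}$$

*Proof.* By (2), $F(P_n)^2$ is the scrambled variance of a function with $x=1/4$ and $\rho_{\mathbf k}=4^r/(3^s-1)$. Here $\kappa=2/3$, so Theorem 14(3) gives the value
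$$\frac{3^s}{3^s-1}\cdot\frac{2/3+\delta_{2,s}}{(s-1)!}.$$
Our convention on digit expansions does not affect the infimum. By Lemma 2, $F$ depends only on the numbers $M(\mathbf k)$. Scrambling preserves these numbers and almost surely produces points with unique expansions. ∎

The second consequence holds for each $m\ge2$. It extends the negative covariance theorem of [22] to three cases with $t=1$.

**Corollary 17.** *Let $(b,s)$ be one of $(2,5),(3,7),(4,9)$, let $n=b^m$ with $m\ge2$, and let $f$ have exact decay. Then*
$$\inf_{P_n}\frac{n-1}\alpha\operatorname{Cov}(f(\mathbf U_I),f(\mathbf U_J))=Q_s(b,m,x)+\delta_{b,s}(1-x)^s(bx)^mA<0$$
*for some $A$ with $\binom{m+s-3}{s-1}\le A\le\binom{m+s-1}{s-1}$.*

*Proof.* Sum Proposition 3 over the $\binom{m+s-3}{s-1}$ vectors of level $m-2$. Each vector of level $m$ occurs at most $\binom s2$ times, so (5) gives the lower bound on $A$. The upper bound follows from (5) and the last claim of Proposition 13.

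Keeping only level $m$ in (3) gives
$$Q_s(b,m,x)\le-(1-b^{-m})(1-x)^s(bx)^m\binom{m+s-1}{s-1}.$$
Negativity follows because $\delta_{b,s}<1/2<1-b^{-m}$. ∎

## 6. Conclusions and Future Work

For functions with exact decay, the polynomial of Wiart and Wong is a lower bound on the scaled covariance in every dimension. Once $s>b+1$, the variance it predicts cannot be reached, even asymptotically. For the class $\mathcal W(x,\alpha)$ we found the exact loss in four cases. In base 2, the optimal constant along $n=2^m$ is now known for point sets through dimension 5 and for sequences through dimension 4.

The other cases remain open. For example, Theorem 14(1) and Proposition 13 place the excess over $\kappa$ between $4/15$ and $2/7$ for $(b,s)=(3,6)$, and between $9/28$ and $1/3$ for $(4,8)$. We do not know the exponential rate in Theorem 11. Nor do we know whether, in base 2 and dimension 6, a single family of point sets is optimal for all decay rates $x$.

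Hasse's bound explains why our elliptic examples stop at base 4, but it says nothing about other point sets. This leaves the following problem.

**Question 18.** Are the four pairs of Theorem 14(2) the only pairs with $s\ge b+2$ for which $\liminf_mC^*_{b^m}=\kappa+\delta_{b,s}$?
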